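# How Many Clusters Does a Masked Block Approximation of a Nearest Neighbor Graph Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shao, Wu and Fu compress a $t$-nearest neighbor graph by clustering its nodes, storing low-rank diagonal blocks, and replacing each off-diagonal block by one number times its sparsity mask. We determine how far this format can be improved when the clusters and the numbers are chosen freely. Consider an undirected graph with $m$ nodes, nonnegative weights and maximum subgraph density $\rho$. First, for fixed $\varepsilon,\eta>0$, relative Frobenius error $\varepsilon$ is attained with $O(2^{(R(\varepsilon)+\eta)\rho}\log^2m)$ clusters, whatever the degrees. Here $R(\varepsilon)$ is a worst-case rate-distortion function lying between $\log_2(1/2\varepsilon)$ and $\log_2(1/\varepsilon)$. Second, this exponent is optimal for every mask whose densest subgraph is large enough. For regular masks, the hard instances are Gaussian nearest neighbor graphs of high-dimensional data. Third, weights with $q$ distinct values, $q$ a prime power, can be stored exactly with $q^{\lceil\rho\rceil}$ clusters times a fixed polynomial in $\lceil\rho\rceil$ and the acyclic chromatic number. The previous factor was exponential in $\rho$.

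**Index Terms**—Nearest neighbor graph, inter-graph approximation, rate-distortion, lower bound, edge-colored homomorphism

## 1 Introduction

Sparse similarity graphs are the input to spectral clustering, manifold learning and many kernel methods. The most common one is the following.

**Definition 1.** *The (symmetrized) $t$-NN graph of a data set joins two samples if one is among the $t$ nearest neighbors of the other. It is mutual if every neighbor relation is reciprocated.*

To store such a graph, Shao, Wu and Fu [1] split the samples into $k$ clusters by $k$-means. They approximate the diagonal blocks (the *intra-graph*) with rank $r$. In the remaining blocks (the *inter-graph*) they keep the 0-1 mask $\Lambda_{ij}$ and one number per block:
$$\hat A_{ij}=a_{ij}\Lambda_{ij}.$$
On their three largest data sets, the relative Frobenius error is between 66% and 80%. They also observe that adding clusters helps, although it moves edges into the inter-graph.

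This raises a question about the format itself. If the partition and the table $(a_{ij})$ are chosen as well as possible, how many clusters are needed for error $\varepsilon$?

The relevant parameter is the *density*
$$\rho=\max_{S\ne\emptyset} e(S)/|S|,$$
where $e(S)$ counts the edges inside the node set $S$. A $t$-NN graph has $t/2\le\rho\le t$, and a mutual one has $\rho=t/2$. Our contributions are as follows, with logarithms to base 2.

- *First*, $\log k\le(R(\varepsilon)+o(1))\rho+2\log\log m$ suffices for all nonnegative weights, as $\rho\to\infty$ with $\varepsilon$ fixed (Theorem 1). The construction sets the intra-graph to zero. Clusters that are convex cells, as in $k$-means, can require $k=\Omega(m/((r+1)t))$ even on a line (Section 5.2).
- *Second*, on sufficiently large masks the leading term is sharp for every $\varepsilon\in(0,1)$, even with rank-$r$ diagonal blocks (Theorem 2). The term $\log\log m$ is necessary up to a constant factor (Proposition 2). For mutual Gaussian $t$-NN graphs in unrestricted dimension, the worst case is $k=2^{(R(\varepsilon)/2+o(1))t}$ when $2^{\omega(t)}\le m\le2^{2^{o(t)}}$ (Corollary 1).
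- *Finally*, for exact storage over alphabets of prime power size, we replace an exponential factor in the bound of Guśpiel and Gutowski [6] by a polynomial (Theorem 3).

## 2 Related Work

Clustered low-rank approximation [2] and memory efficient kernel approximation [3] also work block by block, but they do not keep a mask. The weak regularity lemma [4] gives block-constant approximations without a mask, in the cut norm. To our knowledge, the optimal number of clusters for the masked format under Frobenius error has not been determined before.

The closest earlier work concerns zero error. If the weights take $q$ values, an exact masked block representation with no intra-graph edges is a homomorphism of edge-colored graphs, as studied by Alon and Marshall [5]. Let $d=\lceil\rho\rceil$, let $\chi$ be the acyclic chromatic number, and put $M=8d\chi^4$. Guśpiel and Gutowski [6] proved that
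$$M\binom{M}{d}q^{d}\tag{1}$$
clusters suffice. They showed that a table serving all weightings needs $q^\rho$ clusters, and suggested that the factor in front of $q^d$ could be reduced. Guśpiel [7] removed the ceiling for classes of rational density, with a factor depending on the class.

These bounds are sharp in the exponent of $q$ as $q\to\infty$, but they do not settle our question. At fixed $\varepsilon$ the entire budget is $2^{\Theta(\rho)}$, which is smaller than the binomial coefficient in (1). Moreover, $\chi$ has no bound in terms of $\rho$.

Another line of work compresses weights without a block structure. Rate-distortion theory gives the limits for one source [8] and for a class of sources [9]. Yanagiya et al. [10] apply transform coding to edge weights, and Alon and Klartag [11] obtain optimal sketches for all pairwise inner products. Our results show that recovering each weight from the cluster names of its two ends costs nothing in the leading term.

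We use several known ideas. Assigning each edge to one of its ends is standard in labeling schemes [12]. Lemma 1 is a variant of the load balancing arguments for densest subgraphs, see [13]. Storing values without their keys is the principle of retrieval data structures [14], and Lemma 2 is a lossy version obtained by random coding. Theorem 3 combines lossless rank condensers [15] with a node-by-node replacement similar to the one used for network codes [16].

## 3 Framework

We define the format, then the rate function, and then the partition that attains it.

### 3.1 Graph Partition and Representation

Let $G=(V,E)$ be a simple graph with $m$ nodes, $n\ge1$ edges, maximum degree $\Delta$ and adjacency matrix $\Lambda$. A *weighting* is a vector $w\in\mathbb R_{\ge0}^E$. We identify it with the symmetric matrix $A$ that has these entries on the edges and zeros elsewhere. Both the Gaussian affinity matrix $W$ and its normalization $D^{-1/2}WD^{-1/2}$ are weightings.

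**Definition 2.** *A $(k,r)$-approximation of $A$ is a matrix $\hat A$ for which there are a partition $c:V\to[k]$ and a table $a\in\mathbb R^{k\times k}$ such that*

1. *$\hat A_{uv}=a_{c(u)c(v)}\Lambda_{uv}$ whenever $c(u)\ne c(v)$, and*
2. *each diagonal block of $\hat A$ has rank at most $r$.*

*Its error is $\|A-\hat A\|_F/\|A\|_F$. We write $k_r(G,\varepsilon)$ for the least $k$ such that every nonzero weighting of $G$ has a $(k,r)$-approximation of error at most $\varepsilon$.*

Clusters may be empty. The method of [1] is the special case in which $c$ comes from a clustering algorithm and $a$ from the cluster centers.

### 3.2 The Rate Function

For a random variable $X$, Shannon's rate-distortion function is
$$R_X(z)=\inf\{I(X;Y):\mathbb E(X-Y)^2\le z\}.$$

**Definition 3.** *For $0<\varepsilon<1$, let $R(\varepsilon)=\sup_XR_X(\varepsilon^2\,\mathbb EX^2)$. The supremum is over nonnegative $X$ that take finitely many values and are not identically zero.*

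**Proposition 1.** *$R$ is continuous and positive on $(0,1)$, and $\log\frac1{2\varepsilon}\le R(\varepsilon)\le\log\frac1\varepsilon$.*

**Proof.** We use standard facts [8, Ch. 10]. The function $R_X$ is convex and nonincreasing, is positive for $z<\operatorname{Var}X$, and is at most $\max\{0,\frac12\log(\operatorname{Var}X/z)\}$.

Hence $R(\varepsilon)\le\log(1/\varepsilon)$. As a finite supremum of convex functions of $\varepsilon^2$, it is continuous. A Bernoulli variable with mean in $(0,1-\varepsilon^2)$ shows that it is positive.

For a standard normal $Z$, Shannon's lower bound gives $R_{|Z|}(z)\ge\frac12\log\frac1{4z}$. Let $X$ be a finite-valued nonnegative function of $|Z|$ within $L^2$-distance $\tau$ of it. An admissible channel for $X$ gives a channel for $|Z|$ with no more mutual information and with $L^2$-error at most $\varepsilon(1+\tau)+\tau$. Letting $\tau\to0$ gives the lower bound. □

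### 3.3 Inter-Graph Approximation

The plan is to let each node *own* about $\rho$ edges and to use a quantization of their weights as the name of its cluster. The table sees only two cluster names. From these it must decide which end owns the edge and which quantized value belongs to it. We can afford only $o(\rho)+O(\log\log m)$ bits for both tasks.

Fix an integer $L\ge2$ and $\varepsilon_1\in(0,1)$, with $\delta=1/L$ and $\varepsilon_1+4\delta\le1$. Put
$$B=(1+\delta)^2\rho,\qquad b=\lceil B+\sqrt{LB}\rceil+1,\qquad J=L^2b^2,\qquad M=2LJ+1.$$
Let $p(z)$ be $\frac12+\frac z{2L}$ clipped to $[0,1]$.

For distinct $s,s'\in\mathbb Z_M$, represent $s'-s$ by an integer $z$ with $1\le|z|\le LJ$, and set
$$\xi(s,s')=\operatorname{sign}(z)\left(\lceil|z|/J\rceil-\tfrac12\right).$$
Then $\xi(s,s')=-\xi(s',s)$. For fixed $s$ and uniform $s'\ne s$, the value $\xi(s,s')$ is uniform on the $2L$ half-integers in $(-L,L)$. Therefore $\Pr[\xi(s,s')<z]=p(z)$ for every integer $z$.

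**Algorithm 1. Partition by Levels, Seeds and Codewords**

**Input:** A weighting $w$, scaled so that $\|w\|=1$, and a codebook size $N$.
**Output:** A $(k,0)$-approximation.

1. *Levels.* Start with $\theta_u=0$ for all $u$. While some $u$ has $\sum_{v\sim u}p(\theta_v-\theta_u)>B$, increase $\theta_u$ by one.
2. *Seeds.* Draw independent uniform $s_u\in\mathbb Z_M$. Node $u$ owns the edge $uv$ if $s_u\ne s_v$ and $\theta_v-\theta_u>\xi(s_u,s_v)$. Let $x_u$ be the vector of weights that $u$ owns.
3. *Codebook.* Draw functions $f_1,\dots,f_N:\mathbb Z_M\to\mathbb R$ independently from the law $\mu$ of Lemma 2 below.
4. *Encoding.* Suppose that $u$ owns at most $b$ edges, that their other ends have distinct seeds, and that $\|x_u\|^2\ge\delta/m$. Let $\sigma_u$ be the power of two with $\sigma_u/2<\|x_u\|\le\sigma_u$. Search for an index $j_u$ with
$$\sum_{v:\,u\text{ owns }uv}\big(w_{uv}-\sigma_uf_{j_u}(s_v)\big)^2\le(\varepsilon_1+4\delta)^2\|x_u\|^2.$$
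In all other cases, or if the search fails, set $\sigma_u=0$ and $j_u=1$.
5. *Table.* Put $u$ in the cluster $(\theta_u,s_u,\sigma_u,j_u)$. The entry for clusters $(\theta,s,\sigma,j)$ and $(\theta',s',\sigma',j')$ is $0$ if $s=s'$. Otherwise it is $\sigma f_j(s')$ if $\theta'-\theta>\xi(s,s')$, and $\sigma'f_{j'}(s)$ if not.

Since $\xi$ is antisymmetric and never an integer, an edge with distinct seeds has exactly one owner, and the table is symmetric. Nodes in the same cluster have the same seed, so the diagonal blocks are zero.

## 4 Theoretical Analysis

We prove the upper bound, then the matching lower bound, and then treat zero error.

### 4.1 Upper Bound

**Theorem 1.** *For $\varepsilon\in(0,1)$ and $\eta>0$ there is a constant $C=C(\varepsilon,\eta)$ such that every graph $G$ satisfies*
$$k_0(G,\varepsilon)\le C\,2^{(R(\varepsilon)+\eta)\rho}\log^2m.$$

**Proof.** We first show that Step 1 uses few levels.

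**Lemma 1.** *Step 1 terminates, and all levels are at most $2L^2\log m$.*

*Proof of Lemma 1.* At any moment, every node $u$ with $\theta_u\ge1$ satisfies
$$\sum_{v\sim u}p(\theta_v-\theta_u+1)>B.\tag{2}$$
This held just after $u$ was last raised, and the other levels have not decreased since.

Let $S_\lambda=\{u:\theta_u\ge\lambda\}$, and sum (2) over $u\in S_\lambda$ for some $\lambda\ge1$. A nonzero term has $\theta_v\ge\theta_u-L$, so its edge lies inside $S_{\lambda-L}$. Each edge contributes at most $p(z+1)+p(1-z)\le1+\delta$, where $z$ is the difference of its levels. Thus $B|S_\lambda|\le(1+\delta)\rho|S_{\lambda-L}|$, that is,
$$|S_{\lambda-L}|\ge(1+\delta)|S_\lambda|.$$
If some level is at least $iL$, it follows that $m\ge(1+\delta)^i\ge2^{i/L}$. So all levels stay below $L(L\log m+1)\le2L^2\log m$, and the process stops. □

Next we need one distribution of codewords that serves every nonnegative vector, wherever its coordinates are placed.

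**Lemma 2.** *There is a law $\mu$ on functions $f:\mathbb Z_M\to\mathbb R$ with the following property. For every $x\in\mathbb R^b_{\ge0}$ with $\frac12<\|x\|\le1$ and all distinct $i_1,\dots,i_b\in\mathbb Z_M$,*
$$\Pr_\mu\big[\|x-(f(i_1),\dots,f(i_b))\|\le(\varepsilon_1+4\delta)\|x\|\big]\ge\pi,$$
*where $\pi=2^{-bR(\varepsilon_1)-O_\delta(\sqrt b\log b)}$ does not depend on $x$ or the positions.*

*Proof of Lemma 2.* Let $\mathcal Y$ consist of $0$ and the numbers $1,(1+\delta)^{-1},(1+\delta)^{-2},\dots$, down to the first one that is at most $\delta/(2\sqrt b)$. Then $|\mathcal Y|=O_\delta(\log b)$.

To sample from $\mu$, choose uniformly a distribution on $\mathcal Y$ whose probabilities are multiples of $1/b$, and draw all values of $f$ independently from it. There are at most $(b+1)^{|\mathcal Y|}$ such distributions, and the likelihood of a sequence is maximized by its empirical distribution. So for every $y\in\mathcal Y^b$ and every distribution $Q$ on $\mathcal Y$,
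$$\Pr_\mu[(f(i_1),\dots,f(i_b))=y]\ge(b+1)^{-|\mathcal Y|}\,Q^{\otimes b}(y).\tag{3}$$

Let $X$ be the value of a uniformly random coordinate of $x$. Its $L^2$-norm is $\|X\|_2=\|x\|/\sqrt b>1/(2\sqrt b)$. By Definition 3 there is a variable $Y$ with
$$\|X-Y\|_2\le\varepsilon_1\|X\|_2,\qquad I(X;Y)\le R(\varepsilon_1)+1/b.$$
Clip $Y$ to $[0,1]$, which does not increase the error. Then round it down to $\mathcal Y$. Rounding moves $Y$ by at most $\delta Y+\delta/(2\sqrt b)$, which has $L^2$-norm at most $3\delta\|X\|_2$. Neither step increases the mutual information. Let $P(\cdot\mid\cdot)$ be the resulting channel, $Q$ its output law, and $I$ its mutual information.

Draw independent $Y_i\sim P(\cdot\mid x_i)$ for $i=1,\dots,b$. Then $\mathbb E\sum_i(x_i-Y_i)^2\le(\varepsilon_1+3\delta)^2\|x\|^2$. By Markov's inequality, the event
$$\|x-(Y_1,\dots,Y_b)\|\le(\varepsilon_1+4\delta)\|x\|\tag{4}$$
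has probability at least $1-\frac{\varepsilon_1+3\delta}{\varepsilon_1+4\delta}\ge\delta$.

Put $Z_i=\log\big(P(Y_i\mid x_i)/Q(Y_i)\big)$, so that $\mathbb E\sum_iZ_i=bI$. Since $Q\ge P(\cdot\mid x_i)/b$, we have $Z_i\le\log b$. Also $\Pr[Z_i<-z]\le2^{-z}$ for $z\ge0$. Hence $\mathbb EZ_i^2\le\log^2b+5$. By Chebyshev's inequality, $\sum_iZ_i\le bI+h$ fails with probability at most $\delta/2$, where $h=\sqrt{2b(\log^2b+5)/\delta}$.

The sequences satisfying both this inequality and (4) therefore have probability at least $\delta/2$. Their $Q^{\otimes b}$-measure is at least $\frac\delta2\,2^{-bI-h}$. Summing (3) over them proves the lemma. □

Run Algorithm 1 with $N=\lceil\pi^{-1}\ln L\rceil$. Call an edge $uv$ *lost* if one of the following happens.

1. *It has no owner.* This has probability $1/M\le\delta$. For the other cases, condition on distinct values of $s_u$ and $s_v$, and suppose that they make $u$ the owner.
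2. *Node $u$ owns more than $b$ edges.* It owns its other edges $uv'$ independently, with probabilities at most $p(\theta_{v'}-\theta_u)$. Their number has mean and variance at most $B$. By Chebyshev's inequality, this case has probability at most $\delta$.
3. *Two edges owned by $u$ lead to equal seeds.* Node $u$ can own $uv'$ only if $p(\theta_{v'}-\theta_u)\ge1/(2L)$, and there are at most $2LB$ such neighbors. Two of them share a seed with probability $1/M$. This case has probability at most $2L^2B^2/M\le\delta$.
4. *The search of Step 4 is run at $u$ and fails.* Condition on all seeds, and pad $x_u/\sigma_u$ with zeros at unused positions to length $b$. By Lemma 2, the failure probability is at most $(1-\pi)^N\le\delta$.

Lost edges are approximated by zero, so their expected total squared error is at most $4\delta$. Nodes with $\|x_u\|^2<\delta/m$ contribute at most $\delta$ in total. Every other edge belongs to a successful search. Hence some outcome has squared relative error at most
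$$(\varepsilon_1+4\delta)^2+5\delta.\tag{5}$$

By the continuity of $R$, we can choose $\varepsilon_1<\varepsilon$ and then $L$ so that (5) is at most $\varepsilon^2$ and $(1+\delta)^2R(\varepsilon_1)\le R(\varepsilon)+\eta/2$.

There are $O_\delta(\log m)$ possible levels and $O_\delta(\log m)$ possible scales $\sigma_u$. So the number of clusters is $O_\delta(MN\log^2m)$. Finally, $b=(1+\delta)^2\rho+O_\delta(\sqrt\rho)$ and $M=O_\delta(b^2)$, which gives
$$\log(MN)\le(R(\varepsilon)+\eta)\rho+O_{\varepsilon,\eta}(1).\qquad\square$$

**Remarks.** The maximum degree does not appear in Theorem 1. This matters for $t$-NN graphs in high dimension, where one sample can be a neighbor of almost all the others. The theorem also uses no geometry, so it applies to every metric and every rule for choosing the bandwidth.

### 4.2 Lower Bound

**Theorem 2.** *For $\varepsilon\in(0,1)$ and $\eta>0$ there is a constant $c=c(\varepsilon,\eta)>0$ with the following property. Suppose that every strictly positive weighting of $G$ has a $(k,r)$-approximation of error at most $\varepsilon$. Then*
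$$\log k\ge(R(\varepsilon)-\eta)\,\frac nm\qquad\text{or}\qquad k^2+kr\Delta^2\ge cn.$$

**Proof.** We first remove the intra-graph.

**Lemma 3.** *Let $A$ be a weighting with entries in $[0,1]$. Every $(k,r)$-approximation can be replaced by a $(k,0)$-approximation with the same partition and a symmetric table, while $\|A-\hat A\|_F^2$ increases by at most $kr\Delta^2$.*

*Proof of Lemma 3.* The block diagonal part $A_\alpha$ of $A$ has spectral norm at most $\Delta$, and its approximation $\hat A_\alpha$ has rank at most $kr$. By the Eckart–Young theorem,
$$\|A_\alpha-\hat A_\alpha\|_F^2\ge\|A_\alpha\|_F^2-kr\Delta^2.$$
So we may replace $\hat A_\alpha$ by zero. Averaging the result with its transpose does not increase the error. □

By the continuity of $R$, there are $\varepsilon'\in(\varepsilon,1)$ and a finite-valued $X\ge0$ with
$$R_X(\varepsilon'^2\,\mathbb EX^2)>R(\varepsilon)-\eta/2.$$
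Adding a small constant to $X$ leaves $R_X$ unchanged and barely changes $\mathbb EX^2$. After decreasing $\varepsilon'$ slightly and rescaling, we may therefore assume that $0<X\le1$.

Suppose that $k^2+kr\Delta^2<cn$. Draw the weights $w_e$ as independent copies of $X$. For each outcome, fix an approximation of error at most $\varepsilon$ and apply Lemma 3. Clip the table to $[0,1]$ and round it down to multiples of a small $\tau>0$. This gives a vector $y\in\mathbb R^E$ that takes at most $k^m(1+1/\tau)^{k^2}$ values as $w$ varies. It satisfies
$$\Big(\tfrac1n\,\mathbb E\|w-y\|^2\Big)^{1/2}\le(\varepsilon^2\,\mathbb EX^2+c)^{1/2}+\tau\le\varepsilon'(\mathbb EX^2)^{1/2},$$
provided that $\tau$ and $c$ are small enough.

Independence of the weights and convexity of $R_X$ now give
$$m\log k+k^2\log(1+1/\tau)\ge I(w;y)\ge\sum_eI(w_e;y_e)\ge n\,(R(\varepsilon)-\eta/2).$$
Taking $c\log(1+1/\tau)\le\eta/2$ completes the proof. □

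**Remarks.** If $H$ is an induced subgraph of $G$, then $k_r(G,\varepsilon)\ge k_r(H,\varepsilon)$: extend a weighting of $H$ by zeros, and restrict its approximation. Apply Theorem 2 to a densest subgraph. If that subgraph has more than $c^{-1}(1+r\Delta^2)4^{R(\varepsilon)\rho}$ edges, we obtain
$$(R(\varepsilon)-\eta)\rho\ \le\ \log k_r(G,\varepsilon)\ \le\ (R(\varepsilon)+\eta)\rho+2\log\log m+\log C.$$
Some size condition is unavoidable, because $k=m$ always gives zero error.

The dependence on $m$ cannot be removed either.

**Proposition 2.** *For $\varepsilon\in(0,1)$ there is $c'>0$ such that, for every $G$ and $r$, the number $k=k_r(G,\varepsilon)$ satisfies $k^2\ge c'\log n$ or $kr\Delta^2>\sqrt n$.*

**Proof.** We may assume that $n$ is large and that $kr\Delta^2\le\sqrt n$. Let $n_0=\lfloor\sqrt n\rfloor$ and $T=\lfloor\frac14\log n\rfloor$. For $0\le j<T$, give weight $2^{-j}$ to a group of $4^jn_0$ edges, with the groups disjoint. Give weight zero to the other edges.

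Each group has squared norm $n_0$. By Lemma 3, some $(k,0)$-approximation has squared error at most $(\varepsilon^2T+1)n_0$ on the vector of weights.

Fix $\beta\in(\varepsilon,1)$. Say that a table entry *serves* group $j$ if it is within $\beta2^{-j}$ of $2^{-j}$. An unserved group contributes error at least $\beta^2n_0$, so at least $T-(\varepsilon^2T+1)/\beta^2=\Omega_\varepsilon(T)$ groups are served. One entry serves at most $1+\log\frac{1+\beta}{1-\beta}$ groups, and there are $k^2$ entries. □

### 4.3 Exact Representation

Recall that an *acyclic coloring* is a proper coloring of the nodes in which every cycle receives at least three colors. The least number of colors needed is at most $\Delta^2+1$. In this subsection $M$ has the same meaning as in (1).

**Theorem 3.** *Let $q$ be a prime power, $d=\lceil\rho\rceil$ and $M=8d\chi^4$, and let $G$ have an acyclic coloring with $\chi$ colors. Every weighting of $G$ with values in a given set of size $q$ has a $(k,0)$-approximation of error zero, where*
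$$k=3dM^2q^d=192\,d^3\chi^8q^d.$$
*No edge lies inside a cluster, and the table depends only on $d$, $\chi$ and the set of values.*

**Proof.** By Hakimi's theorem [17], $G$ has an orientation with out-degrees at most $d$. By [6, Lemma 10 and the proof of Theorem 5], with arcs reversed, there is then a proper coloring $s:V\to[M]$ with the following property: each out-neighbor of a node $u$ has a color that no other neighbor of $u$ has.

Identify the set of values with the field $\mathbb F=\mathbb F_q$.

*A small family of matrices.* There is a family $\mathcal H$ of at most $3dM$ matrices in $\mathbb F^{d\times M}$ such that every subspace of $\mathbb F^M$ of dimension at most $d$ is mapped injectively by some member. Indeed, a uniformly random matrix is injective on a given such subspace with probability at least
$$\prod_{i\ge1}(1-q^{-i})\ge1-q^{-1}-q^{-2}\ge1-q^{-2/5}.$$
There are at most $q^{dM}$ subspaces, so a union bound applies to $3dM$ independent matrices.

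*A linear system.* Let $e_1,\dots,e_M$ be the standard basis of $\mathbb F^M$. Given matrices $H_u\in\mathbb F^{d\times M}$, define $\Phi:(\mathbb F^d)^V\to\mathbb F^E$ by
$$(\Phi z)_{uv}=z_u^\top H_ue_{s(v)}+z_v^\top H_ve_{s(u)}.\tag{6}$$
Initially, let $H_u$ send the colors of the out-neighbors of $u$ to distinct unit vectors, and all other colors to zero. For an arc $u\to v$, the second term of (6) then vanishes, and the first is a coordinate of $z_u$ used by no other arc. So $\Phi$ is onto.

*Replacement.* We replace the matrices $H_u$ by members of $\mathcal H$ one at a time, keeping $\Phi$ onto. For $y\in\mathbb F^E$, put $g_u(y)=\sum_{v\sim u}y_{uv}e_{s(v)}$. The block of $\Phi^\top y$ at $u$ is $H_ug_u(y)$.

Fix $u$, and consider the subspace
$$U=\{y:H_vg_v(y)=0\text{ for all }v\ne u\},$$
which does not depend on $H_u$. The map $\Phi$ is onto exactly when $H_ug_u$ is injective on $U$. Since this currently holds, $g_u$ is injective on $U$ and $\dim g_u(U)\le d$. Replace $H_u$ by a member of $\mathcal H$ that is injective on $g_u(U)$. Then $\Phi$ is still onto.

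When all matrices have been replaced, solve $\Phi z=w$ and put $u$ in the cluster $(s(u),H_u,z_u)$. Formula (6) defines the table. □

**Remarks.** Theorem 3 replaces $\binom Md$ in (1) by $3dM$. When $\rho$ is an integer, it matches the lower bound $q^\rho$ of [6] for a common table up to a fixed polynomial in $d$ and $\chi$, simultaneously for all prime powers $q$.

### 4.4 Space Consumption

Given the mask, Algorithm 1 stores
$$(R(\varepsilon)+\eta)\rho+2\log\log m+O_{\varepsilon,\eta}(1)$$
bits per node. It also stores a codebook of $MN$ numbers that generates the table, and the size of this codebook does not depend on $m$.

The information inequality in the proof of Theorem 2 applies to any encoding. It shows that $(R(\varepsilon)-\eta)n$ bits are needed in the worst case, with or without blocks. On large regular masks with $\log\log m=o(\rho)$, the masked block format is therefore asymptotically optimal among all ways of storing the weights. The cost of the mask itself is not counted.

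## 5 Examples

We now realize the lower bound by Euclidean data and compare Theorem 1 with geometric clustering.

### 5.1 Gaussian Nearest Neighbor Graphs

Fix a bandwidth $\gamma>0$, and let $W_{uv}=\exp(-\|x_u-x_v\|^2/2\gamma^2)$ on the edges of the $t$-NN graph of points $x_1,\dots,x_m$.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and $r\ge0$. Let $t\to\infty$ with $\log m/t\to\infty$ and $\log\log m=o(t)$, and let $G$ be any connected $t$-regular graph on $m$ nodes. Over data sets in $\mathbb R^m$ whose $t$-NN graph is $G$, the worst-case number of clusters in a $(k,r)$-approximation of $W$ with error at most $\varepsilon$ is*
$$2^{(R(\varepsilon)/2+o(1))t}.$$
*The same holds for $D^{-1/2}WD^{-1/2}$, where $D$ is the diagonal matrix of row sums of $W$.*

**Proof.** The upper bound is Theorem 1 with $\rho=t/2$. If $k\le2^{R(\varepsilon)t/2}$, then $k^2+krt^2=o(n)$, so the second alternative of Theorem 2 is excluded. Relative error is invariant under scaling. It therefore suffices to realize every positive weighting $w\le1$ up to a scalar.

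We perturb a large regular simplex, a standard device in the study of sphericity [18]. Put $P_{uu}=0$, and $P_{uv}=2\gamma^2\ln(1/w_{uv})$ on the edges. Give all remaining entries of $P$ a common value larger than these.

For $T>\|P\|_2$, the matrix $(TI-P)/2$ is the Gram matrix of points in $\mathbb R^m$ with
$$\|x_u-x_v\|^2=T+P_{uv}\qquad(u\ne v).$$
The $t$ nearest neighbors of $x_u$ are exactly its neighbors in $G$, and $W=e^{-T/2\gamma^2}w$.

For the normalized matrix, let $\phi>0$ be the Perron vector of $w$, with eigenvalue $\lambda$ and entries at most 1. Realize the weighting $w_{uv}\phi_u\phi_v$ instead. Its row sums are $\lambda\phi_u^2$, so its normalization is $w/\lambda$. □

**Remarks.** These instances have high dimension, and their bandwidth is small compared with the distances. Fewer clusters may suffice in fixed dimension or with a self-tuned bandwidth. We make no claim of tightness in those settings.

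### 5.2 Impacts of Graph Partitions

Take the points $1,\dots,m$ on a line, with $m>t$ and $\gamma=t$. Every edge has length at most $t$. Thus $\Delta\le2t$, and $\|W\|_F^2\ge mt/e$.

A partition into $k$ convex cells, such as a $k$-means partition, consists of intervals and cuts at most $kt^2$ edges. A $(k,0)$-approximation with this partition has squared error at least $\|W\|_F^2-2kt^2$. By Lemma 3, every $(k,r)$-approximation with this partition satisfies
$$\frac{\|W-\hat W\|_F^2}{\|W\|_F^2}\ge1-\frac{11\,k(r+1)t}{m},$$
whatever its table.

For fixed $t$, $r$ and $\varepsilon$, convex clusters therefore need $k=\Omega(m)$. Theorem 1 needs only $k=O(\log^2m)$, on this graph and on every other $t$-NN graph.

## 6 Conclusions

For nonnegative weights and sufficiently large masks, the masked block format needs $2^{(R(\varepsilon)+o(1))\rho}$ clusters in the worst case, up to a factor $\log^2m$. The partitions that attain this bound discard the intra-graph and act as codes for the inter-graph, so they should not be expected to reveal clusters in the data. Our results are asymptotic, and we have not tested the constructions experimentally. Two questions remain open: the exact power of $\log m$, which lies between $1/2$ and $2$, and the sharp exponent for data of fixed dimension.
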